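\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ket}[1]{|#1\rangle}

\title{On the Computation Rate of All-Reduce\\ over Quantum Links without Prior Entanglement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study All-Reduce, where $K$ nodes must all learn the sum of their classical finite field inputs, over noiseless quantum links. The nodes share no entanglement in advance and have no free classical communication. For every bidirected network (equal bandwidth in the two directions of each link), we show that the optimal computation rate of linear (stabilizer) schemes is the value of a linear program, and that no scheme exceeds it by a factor of more than $83/70$. On these networks, quantum links strictly increase the rate if and only if the classical rate is below the cut-set bound. For uniform complete, cyclic, ring, and hypercube networks, the optimal linear rate is the harmonic mean of the classical upper and lower bounds of Zhou and Sun. Arbitrary schemes can improve on it by a factor of at most $1+2/(3K-4)$, so the quantum gain on these four families tends to exactly $4/3$ as $K$ grows.
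\end{abstract}

\section{Introduction}

All-Reduce delivers the sum of $K$ distributed inputs to every node, and it accounts for much of the communication in distributed training \cite{PY}. Zhou and Sun \cite{ZS} introduced its computation rate, the number of sums computed per use of a network with given link bandwidths. They proved a cut-set upper bound and a tree packing lower bound, which differ by a factor of almost $2$ on standard topologies. Sun \cite{Sun} later showed that a classical scheme must send $2(K-1)$ symbols per sum, so on those topologies no classical scheme beats tree packing. In this work we ask how much of the gap to the cut-set bound can be recovered when each link carries qudits ($q$-dimensional quantum systems) instead of $q$-ary symbols.

If entanglement is free, superdense coding \cite{BW} doubles the bandwidth of every link. Entanglement shared in advance is also the resource behind the known gains for computing at one receiver. These include the two-sum protocol \cite{SH1}, the $N$-sum box \cite{Nsum}, and the capacity of summation over a quantum multiple access channel \cite{YJ}; see also \cite{MR,GD}. A quantum version of Ring-All-Reduce that uses shared entanglement is studied in \cite{GP}. In a network, however, entanglement has to be distributed over the same links that carry the data. Once this is counted, superdense coding spends two qudits on two symbols and gains nothing. This agrees with Holevo's bound \cite{Holevo} and its two-way extension \cite{CDNT}. We count every qudit, and find that All-Reduce nevertheless becomes faster. To our knowledge, its rate in this model has not been studied before.

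Our main results are as follows. First, we prove that every scheme with vanishing error sends more than $3K/2-2$ qudits per sum, for any number of rounds and any local operations (Theorem \ref{thm:upper}). A simple scheme sends $3K/2-1$. Thus the classical cost of $2$ per node becomes $3/2$ per node, and this constant is optimal.

Second, we determine the optimal rate of linear (stabilizer) schemes on every bidirected network (Theorems \ref{thm:lower} and \ref{thm:linear}). The rate is obtained by splitting the bandwidth into a part with a large minimum cut, used for Reduce, and a part that packs spanning trees, used for Broadcast. The scheme rests on a result about Reduce alone. Whenever each node has equal incoming and outgoing bandwidth, the optimal quantum Reduce rate is exactly twice the cut-set bound, with no prior entanglement (Theorem \ref{thm:parts}).

Third, we compare quantum and classical links. On a bidirected network, quantum links help exactly when the classical rate falls short of the cut-set bound. They help by a factor of at most $48/35$, and linear schemes are within a factor of $83/70$ of optimal (Theorem \ref{thm:compare}). On the uniform complete, cyclic, ring, and hypercube networks of \cite{ZS}, we find the optimal linear rate exactly and the optimal rate over all schemes to within a factor of $1+2/(3K-4)$ (Theorem \ref{thm:top}). We do not settle whether nonlinear schemes can use this remaining room (see Section \ref{sec:dis}).

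Several ingredients come from earlier work. Passing half of a Bell pair through parties who apply Pauli operators is familiar from quantum cryptography \cite{BF,SAP}. Network codes in which nodes apply invertible linear maps to qudits appear in \cite{SH2}, and we choose the maps by the algebraic method of \cite{KM}. Tracking entropies one transmission at a time follows \cite{CDNT,Tou}.

\section{System Model}\label{sec:model}

There are $K\ge2$ nodes, and $[K]\triangleq\{1,\dots,K\}$. Node $i$ holds $W_i\in\F_q^L$, where $q$ is any prime power and the inputs are independent and uniform. Write $W=(W_1,\dots,W_K)$ and $S=W_1+\dots+W_K$. In one network use, node $i$ can send $\beta_{ij}$ qudits to node $j$ without noise, where $\beta_{ij}$ is a non-negative integer. There is no other communication.

Each node has a quantum memory of arbitrary finite dimension. The memories start in a product state that is independent of $W$. Before each network use, each node applies an arbitrary quantum operation, which may depend on its input, to everything it holds. After $N$ uses, each node measures its memory to estimate $S$. An error occurs if any estimate is wrong.

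A rate $R$ is achievable if there are schemes with $L\to\infty$, $L/N\to R$, and error probability tending to $0$. The supremum of achievable rates is $R_Q$. We write $R_C$ for the classical zero-error rate of \cite{ZS}, where the links carry symbols of $\F_q$. Clearly $R_C\le R_Q$. All our constructions have zero error.

Two related tasks have a designated root $r$. In \emph{Reduce}, only $r$ must output $S$. In \emph{Broadcast}, $r$ holds a uniform $S\in\F_q^L$, there are no other inputs, and all nodes must output $S$. Their rates are defined in the same way.

\paragraph{Graph notation.}
A network is \emph{bidirected} if $\beta_{ij}=\beta_{ji}$ for all $i,j$, and \emph{balanced} if $\sum_j\beta_{ij}=\sum_j\beta_{ji}$ for all $i$. The cut-set bound of \cite{ZS} is
\begin{equation}
\overline R\triangleq\min_{\emptyset\ne\cA\subsetneq[K]}\ \sum_{i\in\cA,\,j\notin\cA}\beta_{ij},
\end{equation}
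and we assume $\overline R>0$. Let $\cE$ be the set of all unordered pairs of nodes, and let $c_{\{i,j\}}\triangleq\beta_{ij}+\beta_{ji}$. For $x\in\mathbb R^{\cE}$ and $F\subseteq\cE$, put $x(F)=\sum_{e\in F}x_e$. Let $\delta\cA$ be the set of pairs with exactly one node in $\cA$. For a partition $\cP$ of $[K]$, let $\delta\cP$ be the set of pairs whose nodes lie in different parts. Define
\begin{equation}
\lambda(x)\triangleq\min_{\emptyset\ne\cA\subsetneq[K]}x(\delta\cA),\qquad
\sigma(x)\triangleq\min_{|\cP|\ge2}\frac{x(\delta\cP)}{|\cP|-1}.
\end{equation}
By the theorem of Tutte and Nash-Williams \cite{Tutte,NW}, a multigraph with edge multiplicities $x$ has $k$ edge-disjoint spanning trees if and only if $\sigma(x)\ge k$.

\paragraph{Linear schemes.}
Fix a non-trivial additive character $\chi$ of $\F_q$. The Pauli operator on $n$ qudits with \emph{label} $g=(a,b)\in\F_q^n\times\F_q^n$ is given by $P(g)\ket z=\chi(b\cdot z)\ket{z+a}$. When Pauli operators are multiplied, their labels add, up to a phase. The symplectic form on labels is
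\[
\omega\big((a,b),(a',b')\big)=a\cdot b'-b\cdot a'.
\]
A unitary is \emph{Clifford} if conjugation by it maps Pauli operators to Pauli operators, up to phases, and acts on labels by an $\F_q$-linear map that preserves $\omega$.

\begin{definition}[Linear Scheme]
A scheme is linear if it has zero error and the following form. Node $i$ starts with an input register $\ket{W_i}$, which it keeps, and other qudits in state $\ket0$. It applies fixed Clifford unitaries that use the input register only as a control, and it sends qudits according to a fixed schedule. At the end it measures an output register of $L$ other qudits in the computational basis. The supremum of the rates of linear schemes is $R_{\rm lin}$.
\end{definition}

Since measurements can be deferred, this class allows intermediate Pauli measurements whose outcomes are processed linearly. It contains classical linear coding, superdense coding, and teleportation.

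A \emph{Bell pair} is the state $q^{-1/2}\sum_z\ket{z,z}$. If $P(g)$ is applied to one half, a Bell measurement of both halves reveals $g\in\F_q^2$. Entropies are von Neumann entropies in $q$-ary units. We use their standard properties \cite{NC}, mainly strong subadditivity in the form $H(M|AB)\le H(M|A)$.

\section{Results}

\subsection{Partition Upper Bound}

For an integer $p\ge2$, define
\begin{equation}
\theta_p\triangleq\frac{3p}{2}-2+\frac1{\lceil p/2\rceil}.
\end{equation}

\begin{theorem}\label{thm:upper}
An All-Reduce scheme for $K$ nodes with error probability at most $\epsilon$ sends at least $\theta_KL-\frac32K(\epsilon L+1)$ qudits in total. Consequently, for every network,
\begin{equation}
R_Q\le\min_{|\cP|\ge2}\frac{c(\delta\cP)}{\theta_{|\cP|}}.\label{eq:upper}
\end{equation}
\end{theorem}

The idea is to charge each node one qudit per symbol for learning the sum, and half a qudit per symbol for releasing its input. A transmission that does both also increases the entropy of a large set of nodes around the receiver. Subtracting the entropy of a random half of the network removes this double counting. It costs fewer than two qudits per sum, for any $K$.

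{\it Proof:} By keeping all ancillas and deferring measurements, we may assume that node $i$ applies isometries controlled by the classical variable $W_i$. Let $Q_i$ be its quantum memory. Then the state of $Q_1\cdots Q_K$ is always pure given $W$. Put $B_i=(W_i,Q_i)$. A subscript $\cA$ collects the nodes in $\cA$, and a subscript $-i$ collects all nodes except $i$. At any moment, define
\[
f(\cA)\triangleq H(Q_\cA|W_\cA)=H(B_\cA)-|\cA|L,\qquad h(i)\triangleq I(W_i;B_{-i}).
\]
Let $k=\lfloor K/2\rfloor$ and $\alpha=\frac{K(K-1)}{k(K-k)}$, so that $\theta_K=(3K-\alpha)/2$. For a uniformly random $k$-subset $\cA$ of $[K]$, consider the potential
\begin{equation}
\Gamma\triangleq\sum_{i}f(\{i\})+\frac12\sum_ih(i)-\frac\alpha2\,\mathbb E f(\cA).
\end{equation}
Initially $\Gamma=0$. A local isometry changes none of the terms.

We deliver the qudits one at a time. Suppose qudit $M$ moves from node $i$ to node $j$, and let all the systems $B_l$ and $Q_l$ below exclude $M$. The first sum changes by
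\begin{equation}
\Delta\sum_lf(\{l\})=H(M|B_j)-H(M|B_i).\label{d1}
\end{equation}
In the second sum, $h(j)$ cannot increase, because $B_{-j}$ loses a subsystem, and $h(l)$ is unchanged for $l\ne i,j$. Hence
\begin{align}
\Delta\sum_lh(l)&\le H(M|B_{-i})-H(M|Q_{-i},W)\notag\\
&=H(M|B_{-i})+H(M|Q_i,W)\notag\\
&\le H(M|B_{-i})+H(M|B_i).\label{d2}
\end{align}
The equality holds because $MQ_iQ_{-i}$ is pure given $W$. The last step is strong subadditivity.

The term $f(\cA)$ changes only if $\cA$ contains exactly one of $i$ and $j$. Each of these two cases has probability $1/\alpha$. For a uniformly random $(k-1)$-subset $\cD$ of $[K]\setminus\{i,j\}$, strong subadditivity gives
\begin{equation}
\alpha\,\Delta\mathbb Ef(\cA)=\mathbb E\big[H(M|B_jB_\cD)-H(M|B_iB_\cD)\big]\ge H(M|B_{-i})-H(M|B_i).\label{d3}
\end{equation}
When we combine (\ref{d1})--(\ref{d3}), the terms $H(M|B_i)$ and $H(M|B_{-i})$ cancel, and
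\[
\Delta\Gamma\le H(M|B_j)\le1 .
\]
So the number of qudits sent is at least the final value of $\Gamma$.

We now bound this final value. Let $\eta=\epsilon L+1$ and $s_i=H(Q_i|W_i,S)$. We have $s_i\ge0$ because $W_i$ and $S$ are classical. The sum $S$ is independent of $W_i$ and can be decoded from $B_i$. The input $W_i=S-\sum_{l\ne i}W_l$ can be decoded from $B_{-i}$. By data processing and Fano's inequality,
\[
f(\{i\})=I(S;Q_i|W_i)+s_i\ge L-\eta+s_i,\qquad h(i)\ge L-\eta .
\]
By subadditivity, and since conditioning does not increase entropy,
\[
f(\cA)=I(S;Q_\cA|W_\cA)+H(Q_\cA|W_\cA,S)\le L+\sum_{i\in\cA}s_i .
\]
Therefore
\[
\Gamma\ge\frac{3K}2(L-\eta)-\frac\alpha2L+\Big(1-\frac{\alpha k}{2K}\Big)\sum_is_i\ \ge\ \theta_KL-\frac32K\eta,
\]
where we used $\frac{\alpha k}{2K}=\frac{K-1}{2(K-k)}\le1$. This proves the first claim.

For (\ref{eq:upper}), regard each part of $\cP$ as a single node. It splits its input into uniformly random summands, one for each member, and simulates the members. This is an All-Reduce scheme for $|\cP|$ nodes that has no larger error and sends at most $Nc(\delta\cP)$ qudits. Apply the first claim, and let $L\to\infty$ and $\epsilon\to0$. \hfill$\square$

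\subsection{Linear Programming Lower Bound}

We begin with the simplest scheme that gains from quantum links.

\begin{example}\label{ex:ring}
Let $L=2$. Node $1$ prepares a Bell pair and sends one half along $1\to2\to\dots\to K\to1$. Each node $i$ applies $P(W_i)$ to it before passing it on. A Bell measurement at node $1$ then gives $S$. Node $1$ forwards the two symbols of $S$ along $1\to2\to\dots\to K$ as basis states. The scheme sends $K+2(K-1)$ qudits, or $3K/2-1$ per sum. For $K=3$ it uses $7$ qudits, where classical Reduce and Broadcast use $8$ symbols.
\end{example}

The usual pipelining argument turns link loads into rates.

\begin{lemma}\label{lem:pipe}
Suppose a linear scheme of input length $L$ sends, over all its rounds, at most $N\beta_{ij}$ qudits from $i$ to $j$ for every $i,j$, where $N$ is an integer. Then linear schemes achieve rate $L/N$.
\end{lemma}

{\it Proof:} Group the network uses into slots of length $N$. Start a new copy of the scheme in each slot, and advance every copy by one round per slot. The copies active in a slot are in different rounds, so their combined load fits. If the scheme has $D$ rounds, then $J$ copies finish within $J+D$ slots. Let $J\to\infty$. \hfill$\square$

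A general network need not decompose into tours like the one in Example \ref{ex:ring}. We therefore let the nodes mix the traveling halves of many Bell pairs. The next theorem gives the optimal rates of Reduce and Broadcast among all schemes.

\begin{theorem}\label{thm:parts}
Fix any root $r$.
\begin{enumerate}
\item[(a)] On a balanced network, the optimal quantum Reduce rate is $2\overline R=\lambda(c)$.
\item[(b)] On a bidirected network, the optimal quantum Broadcast rate is $\sigma(c)$.
\end{enumerate}
Both rates are achieved by linear schemes.
\end{theorem}

{\it Proof of (a):} In a balanced network, every cut has the same bandwidth in both directions. So $\lambda(c)=2\overline R$, and some set $\cA\not\ni r$ has outgoing bandwidth $\overline R$. Take $v\in\cA$, and use the notation of the proof of Theorem \ref{thm:upper}. The quantity $I(W_v;B_{[K]\setminus\cA})$ may be conditioned on $W_{-v}$. So conditioned, it starts at $0$ and ends at $L-\eta$ or more. It grows only when a qudit leaves $\cA$, and then by at most $2$. Hence the rate is at most $2\overline R$.

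For achievability, fix $N>K$ and work over an extension field $\F=\F_{q^m}$, with $m$ chosen below. A qudit over $\F$ consists of $m$ qudits over $\F_q$. If we use a basis of $\F$ and its trace-dual basis for the two halves of a label, all the operations below are Clifford over $\F_q$. The number of sums and the number of network uses both scale by $m$, so we count over $\F$.

Replace link $i\to j$ by $\beta_{ij}$ unit arcs. Let $d_v$ be the number of arcs leaving node $v$, which equals the number entering it. The scheme has three phases.
\begin{enumerate}
\item For each $v\ne r$, the root prepares $d_v$ Bell pairs and routes one half of each to $v$.
\item There are $N$ steps. In step $t$, each $v\ne r$ applies $\ket z\mapsto\ket{A_{v,t}z}$ to the $d_v$ qudits it holds, where $A_{v,t}$ is an invertible matrix over $\F$. It then applies a Pauli operator $P(\xi_{v,t})$ and sends one qudit on each outgoing arc. The root sends half of a new Bell pair on each outgoing arc and stores all that it receives. After the step, $v$ again holds $d_v$ qudits.
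\item All these qudits are routed back to the root.
\end{enumerate}
The routes exist because $\overline R>0$. Using simple paths, the total load on link $i\to j$ is at most $(N+N_0)\beta_{ij}$, where $N_0=2\sum_vd_v$.

Conjugation by $\ket z\mapsto\ket{Az}$ maps the label $(a,b)$ to $(Aa,A^{-\top}b)$. Move all Pauli operators to the end of the circuit. Up to a phase, the operator applied to the traveling halves is then
\[
P\Big(\sum_{v\ne r}T_v\xi_v\Big)\,U .
\]
Here $U$ is a fixed Clifford unitary, $\xi_v=(\xi_{v,t})_{t\in[N]}$, and the entries of the matrix $T_v$ are polynomials in the entries of the matrices $A_{u,t}$ and their inverses. The root now holds both halves of every pair. By undoing $U$ and making Bell measurements, it learns $\sum_vT_v\xi_v$ exactly.

Set $L=2\overline R(N-K)$. We claim that the matrices can be chosen so that $\operatorname{rank}T_v\ge L$ for all $v\ne r$. First fix one $v$. By Menger's theorem there are $\overline R$ arc-disjoint simple paths from $v$ to $r$. Choose the $A_{u,t}$ to be permutation matrices that forward qudits along these paths. The qudits that $v$ sends on the paths in the first $N-K$ steps reach the root during the second phase, at distinct pairs of an arc and a step. Each carries two freely chosen label coordinates. So $\operatorname{rank}T_v\ge L$ for this choice.

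Thus, for each $v$, some $L\times L$ minor of $T_v$ is a non-zero rational function of the matrix entries. Take the product of these minors and of all the determinants $\det A_{u,t}$, and clear denominators. The result is a non-zero polynomial. For large $m$ it does not vanish at some point over $\F$, which proves the claim.

By the same polynomial argument, for large $m$ there is one matrix $D$ with $L$ rows such that every $DT_v$ has rank $L$. Node $v$ chooses $\xi_v$, linearly in $W_v$, so that $DT_v\xi_v=W_v$. The root computes $W_r+D\sum_vT_v\xi_v=S$. By Lemma \ref{lem:pipe}, the rate $2\overline R(N-K)/(N+N_0)$ is achievable. Let $N\to\infty$.

{\it Proof of (b):} Choose a positive integer $\tau$ such that $\tau\sigma(c)/2$ is an integer. The multigraph with multiplicities $\tau c/2$ has $\tau\sigma(c)/2$ edge-disjoint spanning trees. Root each tree at $r$. Along each tree edge, the child sends half of a Bell pair to its parent, and the parent encodes two symbols on it and returns it. So each tree broadcasts two symbols with one qudit in each direction of each edge. The load on link $i\to j$ is at most $\tau\beta_{ij}$, and Lemma \ref{lem:pipe} gives rate $\sigma(c)$.

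For the converse, make the local operations isometric as before, and consider
\[
\Gamma'\triangleq\sum_{l\ne r}I(S;Q_l)+\frac12\sum_lH(Q_l|S).
\]
It starts at $0$, is unchanged by local isometries, and ends at $(K-1)(L-\eta)$ or more. Suppose $M$ moves from $i$ to $j$. Weak monotonicity gives $-H(M|Q_i,S)\le H(M|Q_j,S)$, so
\[
\Delta\Gamma'\le I(S;M|Q_j)+H(M|Q_j,S)=H(M|Q_j)\le1 .
\]
Hence at least $(K-1)(L-\eta)$ qudits are sent. Applying this to the merged parts of each partition bounds the rate by $\sigma(c)$. \hfill$\square$

We now share the bandwidth between the two tasks. Define
\begin{equation}
\begin{aligned}
R_{\rm LP}\triangleq\max\ &R\\
\text{s.t. }\ &x(\delta\cA)\ge R&&\text{for all }\emptyset\ne\cA\subsetneq[K],\\
&y(\delta\cP)\ge(|\cP|-1)R&&\text{for all partitions }\cP,\\
&x+y\le c,\quad x,y\in\mathbb R_+^{\cE}.
\end{aligned}\label{eq:lp}
\end{equation}

\begin{theorem}\label{thm:lower}
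For every bidirected network,
\begin{equation}
R_{\rm lin}\ge R_{\rm LP}\ge\Big(\frac1{\lambda(c)}+\frac1{\sigma(c)}\Big)^{-1}.\label{eq:harm}
\end{equation}
\end{theorem}

{\it Proof:} Take a rational optimal solution $(R,x,y)$ of (\ref{eq:lp}), and a positive integer $\tau$ such that $\tau x/2$ and $\tau y/2$ are integral. Consider the two bidirected networks with these bandwidths in each direction. By Theorem \ref{thm:parts}, the first supports Reduce at rate $\tau R$ and the second supports Broadcast at rate $\tau R$.

Fix $R'<R$. By repeating schemes to equalize their input lengths, we obtain linear Reduce and Broadcast schemes with the same root and the same $L$, each using its network at most $N$ times, where $L/N\ge\tau R'$. Run one after the other. The load on link $i\to j$ is at most $N\tau(x_{\{i,j\}}+y_{\{i,j\}})/2\le N\tau\beta_{ij}$. Lemma \ref{lem:pipe} gives $R_{\rm lin}\ge R'$.

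For the second inequality, let $R$ be its right side and take $x=Rc/\lambda(c)$ and $y=Rc/\sigma(c)$. \hfill$\square$

\subsection{Optimality of $R_{\rm LP}$ among Linear Schemes}

A linear scheme need not have a root, or separate Reduce and Broadcast phases. We show that its link loads can nevertheless be split as in (\ref{eq:lp}).

\begin{theorem}\label{thm:linear}
For every network, $R_{\rm lin}\le R_{\rm LP}$. Hence $R_{\rm lin}=R_{\rm LP}$ for every bidirected network.
\end{theorem}

We follow the parity checks satisfied by the outputs backward through the scheme. On every cut these checks commute, so they occupy at most half of the label space of the qudits crossing it. The split is then extracted with Frank's sandwich theorem \cite{Frank}, which states the following. If $t$ is supermodular and $b$ is submodular on the subsets of a finite set, $t(\emptyset)=b(\emptyset)=0$, and $t\le b$, then some real vector $y$ satisfies $t(F)\le y(F)\le b(F)$ for all $F$.

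{\it Proof:} Fix a linear scheme. For $e\in\cE$, let $n_e\le Nc_e$ be the number of qudits sent between the two nodes of $e$.

\emph{Step 1: a conservation law.}
Run the scheme with every input register in the uniform superposition, and let $\ket\psi$ be the state before the final measurements. The input registers act only as controls. So measuring the input and output registers of $\ket\psi$ gives a uniform $W$, with all outputs equal to $S$.

Let $\cG$ be the set of labels $g$ such that $\ket\psi$ is an eigenvector of $P(g)$. For the initial state, the corresponding set is a direct sum of one-dimensional subspaces, one for each qudit. The circuit maps this set onto $\cG$. Hence $\cG$ is a subspace that equals its own orthogonal complement under $\omega$.

Propagate $g\in\cG$ backward through the circuit. For each transmission $M$, let $g_M\in\F_q^2$ be the label on the transmitted qudit at that moment. It is linear in $g$. Let $\omega_\cA$ be the part of $\omega$ that comes from the qudits held by the nodes in $\cA$. Follow two labels $g,g'\in\cG$ through time. Their $\omega_\cA$ value is $0$ initially, is preserved by local Clifford unitaries, and changes only when a qudit crosses the cut. So at the end,
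\begin{equation}
\omega_\cA(g,g')=\sum_{M\text{ enters }\cA}\omega(g_M,g'_M)-\sum_{M\text{ leaves }\cA}\omega(g_M,g'_M).\label{eq:cons}
\end{equation}

\emph{Step 2: parity checks.}
Let $V=(\F_q^L)^K$. For $u\in V$, put $\bar u=\sum_iu_i$. Consider the diagonal Pauli operator that multiplies a basis state by
\[
\chi\Big(\sum_i\big(u_i\cdot\hat S_i-\bar u\cdot W_i\big)\Big),
\]
where $\hat S_i$ and $W_i$ are the contents of the output and input registers of node $i$. It fixes $\ket\psi$, so its label $g(u)$ lies in $\cG$. For $F\subseteq\cE$, let $\pi_F(u)$ list the labels $g(u)_M$ of all transmissions on the pairs in $F$. The map $\pi_F$ is linear. For $\emptyset\ne\cA\subsetneq[K]$ we have two facts.
\begin{enumerate}
\item[(i)] If $V'$ is a subspace of $V$ on which $\pi_F$ vanishes, then $\dim\pi_{\delta\cA}(V')\le n(\delta\cA\setminus F)$.
\item[(ii)] If $\pi_{\delta\cA}(u)=0$, then $\sum_{i\in\cA}u_i=0$ and $\bar u=0$.
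\end{enumerate}

To prove (i), note that $\omega_\cA(g(u),g(u'))=0$, because both operators are diagonal. The space $\pi_{\delta\cA}(V')$ lies in the label space of the transmissions on $\delta\cA\setminus F$, which has dimension $2n(\delta\cA\setminus F)$. The right side of (\ref{eq:cons}) is a non-degenerate form on that label space, and it vanishes on $\pi_{\delta\cA}(V')$. A subspace on which a non-degenerate form vanishes has at most half the dimension.

To prove (ii), observe that (\ref{eq:cons}) gives $\omega_\cA(g(u),g')=0$ for all $g'\in\cG$. So the restriction of $g(u)$ to the qudits of $\cA$ lies in $\cG^\perp=\cG$, and so do its scalar multiples. It follows that
\[
\Big(\sum_{i\in\cA}u_i\Big)\cdot S-\bar u\cdot\sum_{i\in\cA}W_i
\]
does not depend on $W$. The coefficient of an input outside $\cA$ gives $\sum_{i\in\cA}u_i=0$. The coefficient of an input inside $\cA$ then gives $\bar u=0$.

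\emph{Step 3: two rank inequalities.}
Let $V_0=\{u\in V:\bar u=0\}$ and $\rho(F)=\dim\pi_F(V_0)$. The function $\rho$ is monotone and submodular. By (ii), the kernel of $\pi_{\delta\cA}$ lies in $V_0$, which has codimension $L$ in $V$. Together with (i) for $F=\emptyset$, this gives
\begin{equation}
\rho(\delta\cA)+L=\dim\pi_{\delta\cA}(V)\le n(\delta\cA).\label{eq:r1}
\end{equation}

Next let $|\cP|\ge2$ and $F\subseteq\delta\cP$. By (ii), $\pi_{\delta\cP}(u)$ determines the sum of $u$ over each part. So $\rho(\delta\cP)\ge(|\cP|-1)L$. Put $V'=V_0\cap\ker\pi_F$, so that $\rho(\delta\cP)=\rho(F)+\dim\pi_{\delta\cP}(V')$. Each pair in $\delta\cP$ lies in $\delta\cA$ for exactly two parts $\cA$. Apply Shearer's inequality \cite{Shearer} to the images of a uniform element of $V'$, whose entropies are the corresponding dimensions. Using (i), we get
\[
2\dim\pi_{\delta\cP}(V')\le\sum_{\cA\in\cP}\dim\pi_{\delta\cA}(V')\le\sum_{\cA\in\cP}n(\delta\cA\setminus F)=2n(\delta\cP\setminus F).
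\]
Therefore
\begin{equation}
\rho(F)+n(\delta\cP\setminus F)\ge(|\cP|-1)L.\label{eq:r2}
\end{equation}

\emph{Step 4: splitting the loads.}
For $F\subseteq\cE$, let $\cP_F$ be the partition of $[K]$ into the connected components of the graph with edge set $\cE\setminus F$. Define
\[
t(F)\triangleq(|\cP_F|-1)L,\qquad b(F)\triangleq\min_{F'\subseteq F}\big[\rho(F')+n(F\setminus F')\big].
\]
Both functions vanish on $\emptyset$. The function $t$ is supermodular, because the rank function of a graphic matroid is submodular. The function $b$ is submodular, as one sees by taking the union and the intersection of two minimizers. Since $\delta\cP_F\subseteq F$, inequality (\ref{eq:r2}) applied to $F'\cap\delta\cP_F$ gives $t(F)\le b(F)$.

The sandwich theorem now gives $y$ with $t\le y\le b$. In particular $0\le y_e\le n_e$ for all $e$, and $y(\delta\cP)\ge(|\cP|-1)L$ for all $\cP$. Let $x=n-y\ge0$. Since $y(\delta\cA)\le\rho(\delta\cA)$, inequality (\ref{eq:r1}) gives $x(\delta\cA)\ge L$. So $(L/N,x/N,y/N)$ is feasible in (\ref{eq:lp}). \hfill$\square$

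\subsection{The Class of Bidirected Networks where $R_Q>R_C$}

We use the following classical bound, which is the case $T=0$ of Theorem 2 in \cite{Sun}. A zero-error classical protocol with local randomness, in which all of $p$ parties learn the sum of their inputs, sends at least $2(p-1)L$ symbols. Merging the parts of a partition turns this into $R_C\le\sigma(c)/2$. On a bidirected network, the scheme of \cite{ZS} attains this value by using each tree of a spanning tree packing in both directions. So for bidirected networks,
\begin{equation}
R_C=\sigma(c)/2,\qquad\overline R=\lambda(c)/2.\label{eq:class}
\end{equation}

\begin{theorem}\label{thm:compare}
For every bidirected network,
\begin{equation}
\frac{2\overline RR_C}{\overline R+R_C}\le R_{\rm lin}\le R_Q\le\min\Big\{\overline R,\ \frac{48}{35}R_C,\ \frac{83}{70}R_{\rm lin}\Big\}.
\end{equation}
In particular, $R_Q>R_C$ if and only if $R_C<\overline R$.
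\end{theorem}

{\it Proof:} The lower bound follows from (\ref{eq:harm}) and (\ref{eq:class}). Since $\theta_2=2$, Theorem \ref{thm:upper} gives $R_Q\le\lambda(c)/2=\overline R$.

For $p\ge2$, put $m=\lceil p/2\rceil$, so that $p\ge2m-1$. Since $m$ is an integer,
\[
24\theta_p-35(p-1)=p-13+\frac{24}m\ge\frac{2(m-3)(m-4)}m\ge0 .
\]
So Theorem \ref{thm:upper} also gives $R_Q\le\frac{24}{35}\sigma(c)=\frac{48}{35}R_C$. Combining these two bounds with (\ref{eq:harm}),
\[
\frac{R_Q}{R_{\rm lin}}\le\frac{R_Q}{\lambda(c)}+\frac{R_Q}{\sigma(c)}\le\frac12+\frac{24}{35}=\frac{83}{70}.
\]

Finally, if $R_C<\overline R$, their harmonic mean exceeds $R_C$. If $R_C=\overline R$, then $R_Q\le\overline R=R_C$. \hfill$\square$

\subsection{Specific Topologies}

We turn to the four uniform networks of \cite{ZS}, with $K\ge3$. The cyclic network is a directed cycle. The ring, complete, and hypercube networks are bidirected, and the hypercube has $K=2^U$ nodes. In each of them, every link has unit bandwidth and every node has the same number $d$ of outgoing links. As shown in \cite{ZS}, the cut-set bound is $\overline R=d$ and the tree packing bound is $\underline R=\frac{dK}{2(K-1)}$. The total bandwidth is $dK$, so the bound of \cite{Sun} gives $R_C=\underline R$.

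\begin{theorem}\label{thm:top}
For the uniform cyclic, ring, complete, and hypercube networks,
\begin{equation}
R_{\rm lin}=\frac{2\overline R\,\underline R}{\overline R+\underline R}=\frac{2dK}{3K-2}\ \le\ R_Q\ \le\ \frac{dK}{\theta_K}\ <\ \frac{2dK}{3K-4}.
\end{equation}
In each of the four families, $R_Q/R_C\to4/3$ as $K\to\infty$.
\end{theorem}

{\it Proof:} The upper bound on $R_Q$ is Theorem \ref{thm:upper} for the partition into single nodes.

In (\ref{eq:lp}), adding the cut constraints of the $K$ single nodes gives $x(\cE)\ge KR/2$. The partition into single nodes gives $y(\cE)\ge(K-1)R$. Since $c(\cE)=dK$, Theorem \ref{thm:linear} yields $R_{\rm lin}\le2dK/(3K-2)$.

For the three bidirected families, Theorem \ref{thm:compare} gives the matching lower bound. For the cyclic network, run Example \ref{ex:ring} once from each of the $K$ starting nodes. This computes $2K$ sums with $3K-2$ qudits on every link, and Lemma \ref{lem:pipe} applies.

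Finally, $R_Q/R_C$ lies between $\frac{4(K-1)}{3K-2}$ and $\frac{4(K-1)}{3K-4}$, and both tend to $4/3$. \hfill$\square$

Table \ref{tab} lists the resulting rates.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{lcccc}
\toprule
Network & $\overline R=d$ & $R_C$ & $R_{\rm lin}$ & $R_Q$ as $K\to\infty$\\
\midrule
Cyclic & $1$ & $\frac K{2(K-1)}$ & $\frac{2K}{3K-2}$ & $\frac23+O(1/K)$\\
Ring & $2$ & $\frac K{K-1}$ & $\frac{4K}{3K-2}$ & $\frac43+O(1/K)$\\
Complete & $K-1$ & $\frac K2$ & $\frac{2K(K-1)}{3K-2}$ & $\frac23K+O(1)$\\
Hypercube & $U$ & $\frac{UK}{2(K-1)}$ & $\frac{2UK}{3K-2}$ & $\frac23U+O(U/K)$\\
\bottomrule
\end{tabular}
\caption{All-Reduce rates with classical links, and with quantum links but no prior entanglement.}
\label{tab}
\end{table}

\section{Discussion}\label{sec:dis}

Classically, Reduce and Broadcast are mirror images, and each costs one symbol per node. Quantum links break this symmetry. Reduce can be done with half a qudit per node, because one Bell pair can serve many senders. Broadcast still costs a full qudit per receiver. Theorem \ref{thm:upper} shows that combining the two tasks saves less than one qudit per sum, relative to the total of $3K/2-1$. Theorem \ref{thm:linear} shows that a linear scheme on a bidirected network saves nothing by combining them.

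The main question left open is whether $R_Q=R_{\rm LP}$ on all bidirected networks. The smallest unresolved case is the uniform complete network with three nodes. There $R_C=3/2$ and $R_{\rm lin}=12/7$, while our general converse gives only $R_Q\le2$. For networks that are not bidirected, both of our upper bounds hold, but the program (\ref{eq:lp}) ignores link directions and we do not claim that it is achievable.

Our converse also bounds how much prior entanglement is needed to halve the classical communication. Suppose a scheme sends $Q$ qudits and consumes $E$ previously shared Bell pairs per sum. Each pair can be set up with one transmission, so Theorem \ref{thm:upper} gives $Q+E\ge\theta_K$ in the limit of large $L$. Superdense coding on every link has $Q=E=K-1$. In Example \ref{ex:ring}, we may instead share the first Bell pair in advance and use superdense coding only for Broadcast. This gives $Q=K-1$ with $E=K/2$, and every scheme with $Q=K-1$ needs $E>K/2-1$. We do not know whether unlimited prior entanglement allows $Q<K-1$. Noisy links, where a traveling qudit accumulates errors along its route, also remain to be studied.

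\end{document}
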